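# Full scale matrices from quantized data

Claude

*Autonomous unpublished manuscript*

## Dimension-free guarantees under logconcave noise

**Abstract.** We estimate the location and the full scale matrix of an $n$-dimensional logconcave model from $N$ samples, quantized by uniform converters without dither. The noise law is known, but it need not be smooth or symmetric, or have independent entries. We assume that the noise and data covariances have eigenvalues in $[1,\kappa]$ and that the coordinate means are bounded by $\kappa$. Then $O(\log(\kappa/\varepsilon))$ bits per coordinate, regardless of $n$ and $N$, suffice to reproduce the unquantized sample mean and covariance with mean squared Frobenius error at most $\varepsilon^2n^2/N$. The estimator runs in polynomial time, given a sampler for the noise. At the same resolution, the exact quantized likelihood separates parameters at a dimension-free Hellinger rate. The main tool is a variance inequality for sums of bounded, possibly discontinuous, functions of the coordinates of a logconcave vector.

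---

A sensor array delivers its data through one analog-to-digital converter (ADC) per channel. Under logconcave noise, the likelihood of these data is jointly logconcave in the location and a *diagonal* scale matrix. This was proved in [1], [2] from Prékopa's theorem [3], following Burridge [4]. The argument does not reach a general scale matrix, which describes the unknown dependence between channels. This leaves a basic question open. Can a full scale matrix be estimated accurately and efficiently, for every logconcave noise, with converters whose resolution does not grow with the array?

The classical theory of quantization does not answer it. Widrow's quantizing theorems [5] assume a compactly supported characteristic function, which no logconcave law has. The additive noise model is justified asymptotically as the step tends to zero [6], and the comparisons of lattice sums with logconcave integrals in [7] have dimension-dependent constants. At a fixed step $\Delta$, rounding leaves a bias that more samples do not remove. Moreover, entrywise estimates only bound the covariance of the rounding errors by $n\Delta^2I$.

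Stronger results exist under other assumptions. Gaussian correlations can be recovered pair by pair [8], [9]. An identifiable Gaussian mean with known covariance can be recovered from a convex partition [10]. With added random dither, two bits per entry suffice to estimate subgaussian covariances [9], [11]. Dithered methods do not need the noise law and give operator-norm bounds, but they change the acquisition device.

In this paper, we answer the question positively for well-conditioned models with known noise and bounded means. We neither prove nor use logconcavity of the likelihood in the full scale matrix. We show instead that the quantization bias of suitable moments is a contraction, at a resolution independent of the dimension. To our knowledge, even identifiability at such a resolution was not known for general logconcave noise.

## LOCATION AND SCALE FROM CONTINUOUS DATA

We use the model of [1],
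$$y=\Psi^{-1}(Sx+w)\in\mathbb R^n. \tag{1}$$
Here $\Psi$ is symmetric positive definite, and $w$ has a known logconcave probability density function (PDF) with covariance $\Omega$. We parametrize (1) by $\theta=(m,\Sigma)$, where $m=Ey$ and $\Sigma=\operatorname{Cov}y=\Psi^{-1}\Omega\Psi^{-1}$. The vector $w_0=\Omega^{-1/2}(w-Ew)$ is isotropic, i.e., centered with covariance $I$, and
$$y=m+A(\Sigma)w_0,\qquad A(\Sigma)=\Omega^{-1/2}(\Omega^{1/2}\Sigma\Omega^{1/2})^{1/2}. \tag{2}$$
Thus $\theta$ determines $\Psi=\Omega^{1/2}A(\Sigma)^{-1}$ and $Sx$.

Fix $\kappa\ge2$. We assume that
$$I\preceq\Omega\preceq\kappa I,\qquad \theta\in\Theta=\{(m,\Sigma):\max_i|m_i|\le\kappa,\ I\preceq\Sigma\preceq\kappa I\}. \tag{3}$$
The matrix square root is $\frac12$-Lipschitz in Frobenius norm on matrices $\succeq I$, so $A$ is $\kappa$-Lipschitz on $\Theta$.

We write $|\theta|^2=|m|^2+\|\Sigma\|_F^2$. The operator norm is $\|\cdot\|$, the $L^r$ norm is $\|\cdot\|_r$, and $\bar F=F-EF$. The letters $C,c$ denote positive universal constants that may change from line to line.

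Let $\theta_N$ be the mean and covariance of the empirical law of $N$ independent copies of $y$. For Gaussian noise and $N>n$, this is the unconstrained maximum likelihood estimator. Expanding an empirical covariance about the true means gives
$$\|\widehat{\operatorname{Cov}}(F,G)-\operatorname{Cov}(F,G)\|_2\le C\|\bar F\|_4\|\bar G\|_4/\sqrt N. \tag{4}$$
Moments of logconcave variables are comparable, so $E|\theta_N-\theta|^2\le C\kappa^2n^2/N$. The order $n^2/N$ is attained for Gaussian noise, and it is our benchmark.

## LOCATION AND SCALE FROM QUANTIZED MEASUREMENTS

Let $Q$ apply to each coordinate an ADC whose thresholds are the multiples of $\Delta$ in $[-M_0,M_0]$. Let $P_\theta$ be the law of $z=Q(y)$, and let $d_{\rm H}^2(P,P')=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$.

**Theorem 1** (A fixed resolution suffices in every dimension). *There is a universal constant $\gamma$ with the following property. Let $w$ have any logconcave PDF on $\mathbb R^n$, assume (3), let $0<\varepsilon\le1$, and suppose that*
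$$\Delta\le(\varepsilon/\kappa)^\gamma,\qquad M_0\ge\gamma\kappa\log(\kappa/\varepsilon). \tag{5}$$

*a) For all $\theta,\theta'\in\Theta$,*
$$d_{\rm H}(P_\theta,P_{\theta'})\ge\kappa^{-C}\min\{1,|\theta-\theta'|\}. \tag{6}$$

*b) For every $N\ge1$, there is a randomized estimator $\hat\theta$, which uses only the $N$ quantized samples and the noise law, such that for all $\theta\in\Theta$,*
$$E|\hat\theta-\theta_N|^2\le\varepsilon^2n^2/N. \tag{7}$$
*It takes $\lceil\log_2N\rceil+1$ steps from a fixed starting point. Each step uses $N$ simulated draws of $w$, $O(1)$ eigendecompositions of size $n$, and $O(Nn^2+n^3+nM_0/\Delta)$ other operations.*

Condition (5) can be met with $C\log(\kappa/\varepsilon)$ bits per channel. This order is necessary for b), as the last section shows.

Part a) concerns the exact likelihood $\mathcal L$. For $N$ samples drawn under $\theta$, Markov's inequality applied to the square root of the likelihood ratio gives
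$$\Pr[\mathcal L(\theta')\ge\mathcal L(\theta)]\le\exp\big(-N\kappa^{-C}\min\{1,|\theta-\theta'|^2\}\big).$$
For nearby parameters, this exponent is within a factor $\kappa^C$ of that for unquantized Gaussian data, in every direction of the parameter space.

The proof rests on the following inequality.

**Theorem 2** (Bounded nonlinearities do not conspire). *Let $y$ have a logconcave PDF and correlation matrix $R$. For all bounded measurable $h_1,\dots,h_n$,*
$$\operatorname{Var}\sum_ih_i(y_i)\le C\|R\|\sum_i\|h_i\|_\infty^2. \tag{8}$$

In particular, the errors made by rounding $y$ to $\Delta\mathbb Z^n$ have covariance at most $C\|R\|\Delta^2I$, at any step size. A related concentration bound, for unconditional vectors and a specific family of functions, is [12, Cor. 9.2].

Our main external tool is the recently proved Kannan–Lovász–Simonovits conjecture.

**Theorem 3** (KLS theorem [13, Th. 1.1]). *If $y$ has a logconcave PDF and $\varphi\in L^2$ is locally Lipschitz, then $\operatorname{Var}\varphi(y)\le C\|\operatorname{Cov}y\|\,E|\nabla\varphi(y)|^2$.*

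*Proof:* See [13], which builds on a criterion of Song and Zhang. ∎

By [14], every 1-Lipschitz $\varphi$ then satisfies $\Pr[|\bar\varphi|>r]\le C\exp(-cr/\|\operatorname{Cov}y\|^{1/2})$.

Theorem 3 does not apply directly to ADC outputs, whose gradients are measures on the hyperplanes $\{y_i=t\}$. We therefore study those hyperplanes first. We then deduce Theorem 2, and finally use it to control the bias.

Call a PDF $f=e^{-V}$ *regular* if $V$ is smooth and its Hessian lies between two positive multiples of $I$. Any logconcave PDF is a total variation limit of regular ones with the same mean and covariance. To see this, multiply by a wide Gaussian, convolve with a narrow one, and correct by an affine map. Theorem 1a, Theorem 2 and Lemma 7 pass to such limits, so we assume regularity in their proofs and throughout Lemmas 1–6. No constant depends on the Hessian bounds.

For a regular PDF, let $L\phi=\operatorname{div}\nabla\phi-\nabla V\cdot\nabla\phi$. The functions $L\phi$ with $\phi\in C_c^\infty$ are dense among centered $L^2$ functions. They satisfy Bochner's identity
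$$E(L\phi)^2=E\|\nabla^2\phi\|_F^2+E\langle\nabla^2V\,\nabla\phi,\nabla\phi\rangle.$$
Both facts are recalled in [15, proof of Prop. 10].

## SLICES OF LOGCONCAVE DISTRIBUTIONS

Let $y$ have a regular law $\mu$, and let $g_i$ be the PDF of $y_i$. The *slice* $\mu_{i,t}$ is the conditional law of the other coordinates given $y_i=t$. It is again regular. Define
$$p_i(t)=\min\{\Pr[y_i\le t],\Pr[y_i>t]\},\qquad[\varphi]_i(t)=g_i(t)\,E[\varphi(y)\mid y_i=t].$$
If $n=1$, slices are points and the terms involving other coordinates are absent.

For the next two lemmas, $y=(y_1,\xi)$ is centered, $\operatorname{Var}y_1=1$ and $\operatorname{Cov}y\preceq\kappa I$. We drop the index $i=1$, write $E_t$ for expectation under $\mu_t$, and set
$$g=e^{-U},\qquad b(t)=E_t\xi,\qquad\Lambda(t)=1+\log(1/p(t)).$$
Standard one-dimensional estimates [16, Sec. 5], [17] give
$$cp\le g\le1,\qquad|t|\le\Lambda(t),\qquad|U'|\le1/p,\qquad p\ge\tfrac1{10}\text{ on }[-\tfrac14,\tfrac14]. \tag{9}$$
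The third bound follows by integrating the tangent exponential of $g$ over a tail. Since $p(y_1)$ is uniform on $(0,\frac12)$, the moments of $\Lambda(y_1)$ are universal constants. If $|a|\le\frac14$ and $s$ lies between $a$ and $t$, then $p(s)\ge p(t)/5$.

**Lemma 1** (Slices have moderate moments). *For every affine function $v$ of $y$,*
$$E_tv^2\le C\Lambda(t)^2Ev^2,\qquad\operatorname{Var}_tv\ge c\,p(t)^2\min_\lambda\operatorname{Var}(v-\lambda y_1).$$
*In particular, $|b(t)|^2$ and $\|\operatorname{Cov}\mu_t\|$ are at most $C\kappa\Lambda(t)^2$.*

*Proof:* Write $v=\alpha_0+\alpha_1y_1+\alpha_2\zeta$ with $(y_1,\zeta)$ isotropic and logconcave, omitting $\zeta$ if $v$ depends only on $y_1$. Isotropic logconcave PDFs in the plane have a universal exponential envelope [18]. By (9), the conditional PDF of $\zeta$ at $\tau$ is therefore at most $Ce^{-c|\tau|}/p(t)$. This gives $E_t\zeta^2\le C\Lambda(t)^2$ and $\operatorname{Var}_t\zeta\ge cp(t)^2$. Together with $|t|\le\Lambda(t)$, both claims follow. ∎

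Prékopa's theorem says that $U''\ge0$. The next lemma uses the known formula for the remainder (see [19]). Related transportation estimates appear in [20]. We write $W_2$ for the quadratic Wasserstein distance.

**Lemma 2** (Prékopa's remainder controls the motion of slices). *For each $s$ there is a vector field $u_s\in H^1(\mu_s)$ with $E_su_s=0$ such that, for smooth Lipschitz $\varphi$,*
$$\frac d{ds}E_s\varphi(\xi-b(s))=E_s[\nabla\varphi(\xi-b(s))\cdot u_s],\qquad E_s\|Du_s\|_F^2\le U''(s). \tag{10}$$
*Moreover, for $|a|\le\frac14$ and all $t$,*
$$\Big|\int_a^t\sqrt{U''}\Big|\le C\Lambda(t),\qquad W_2(\mu_t,\mu_a)\le C\sqrt\kappa\,\Lambda(t)^2. \tag{11}$$

*Proof:* Write $V_1=\partial_1V$. On the slice $\mu_s$, choose $\phi_k\in C_c^\infty$ with $L\phi_k\to V_1-E_sV_1$ in $L^2$. By Bochner's identity and regularity, $\nabla\phi_k$ converges in $H^1(\mu_s)$ to a field $u$. For Lipschitz $\varphi(\xi)$,
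$$\frac d{ds}E_s\varphi=-\operatorname{Cov}_s(\varphi,V_1)=E_s[\nabla\varphi\cdot u].$$
The second equality with $\varphi=V_1(s,\cdot)$, and Bochner's identity, give
$$\operatorname{Var}_sV_1=-E_s[\nabla_\xi V_1\cdot u]=E_s\|Du\|_F^2+E_s\langle\nabla_\xi^2V\,u,u\rangle.$$
Since $U''=E_s\partial_1^2V-\operatorname{Var}_sV_1$, it follows that
$$U''(s)=E_s\|Du\|_F^2+E_s\langle\nabla^2V\,(1,u),(1,u)\rangle\ge E_s\|Du\|_F^2.$$
Linear $\varphi$ give $b'(s)=E_su$. Hence $u_s=u-E_su$ satisfies (10).

Between $a$ and $t$, the bound $|U'|\le5/p(t)$ gives $\int U''/(1+|U'|)\le C\Lambda(t)$. As $U$ is convex and nonnegative,
$$\int(1+|U'|)\le|t-a|+U(a)+U(t)\le C\Lambda(t).$$
Cauchy–Schwarz proves the first part of (11).

By Theorem 3 and Lemma 1, $E_s|u_s|^2\le C\kappa\Lambda(t)^2U''(s)$ on this interval. Equation (10) is a continuity equation for the centered slices, so their $W_2$ speed is at most $C\sqrt\kappa\Lambda(t)\sqrt{U''(s)}$ [21, Th. 8.3.1]. Integrating, and adding $|b(t)-b(a)|\le C\sqrt\kappa\Lambda(t)$, proves the second part. ∎

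From now on, $\|\varphi\|_*^2=\|\varphi\|_2^2+\kappa\|\nabla\varphi\|_2^2$.

**Lemma 3** (Slice integrals have bounded variation). *Assume that $\operatorname{Cov}y\preceq\kappa I$ and $\operatorname{Var}y_i\ge1$. Let $\varphi$ be locally Lipschitz, with $\varphi$ and $\nabla\varphi$ of polynomial growth. Then*
$$\sup_t|[\varphi]_i(t)|\le\int|[\varphi]_i'|\le C\big(\|\varphi\|_1+\sqrt\kappa\|\nabla\varphi\|_{4/3}\big)\le C\|\varphi\|_*. \tag{12}$$

*Proof:* Take $i=1$. The function $\Phi=[\varphi]_1$ is absolutely continuous and vanishes at infinity, so only the middle inequality needs proof. Dividing $y_1$ by its standard deviation $\sigma\ge1$ multiplies $\int|\Phi'|$ by $\sigma$ and the middle bound by at most $\sigma$. We may therefore use the normalization of Lemma 2. By treating positive and negative parts separately, we may also assume $\varphi\ge0$.

Fix $t$ and $a=\pm\frac14$. Let $T$ be the optimal transport map from $\mu_t$ to $\mu_a$, and let $X(\xi)=T(\xi)-\xi$. By Caffarelli's contraction theorem [22], $T$ is a bi-Lipschitz gradient of a convex function. Almost everywhere,
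$$V(a,T\xi)-V(t,\xi)=\log\det DT+U(a)-U(t). \tag{13}$$

*Step 1: the displacement is small in $L^4$.* Let $s=(t+a)/2$ and $Z=(\mathrm{id}+T)/2$. As in McCann's interpolation argument [23], we combine (13), the inequality $\det DZ\ge\sqrt{\det DT}$, and convexity of $V$. They show that the image of $\mu_t$ under $Z$ is at most
$$\frac{g(s)}{\sqrt{g(t)g(a)}}\,\mu_s\le\frac C{p(t)}\,\mu_s.$$
Since $T$ is monotone, $\psi=|X\circ Z^{-1}|$ is 2-Lipschitz. Exponential concentration under $\mu_s$, with Lemma 1, gives
$$\mu_t\big(\big||X|-E_s\psi\big|>r\big)\le\frac C{p(t)}\exp\Big(-\frac{cr}{\sqrt\kappa\,\Lambda(t)}\Big).$$
Thus $|X|$ is within $C\sqrt\kappa\Lambda(t)^2$ of a constant in $L^4(\mu_t)$. Its $L^2$ norm is bounded by (11), and hence $\|X\|_{L^4(\mu_t)}\le C\sqrt\kappa\Lambda(t)^2$.

*Step 2: a one-sided bound on $\Phi'$.* Convexity of $V$, (13), and $\log\det DT\le\operatorname{div}X$ yield
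$$(a-t)\,\partial_1V\le\operatorname{div}X-\nabla_\xi V\cdot X+C.$$
Here we used $U(t)\ge0$ and $U(a)\le C$. Multiply by $\varphi f\ge0$ and integrate by parts in $\xi$. This gives
$$(t-a)\Phi'(t)\le\int\big((t-a)\partial_1\varphi-X\cdot\nabla_\xi\varphi+C\varphi\big)f\,d\xi.$$
By Hölder's inequality, the two choices of $a$ give $\Phi'\le\Gamma$ for $t\ge-\frac18$ and $\Phi'\ge-\Gamma$ for $t\le\frac18$, where
$$\Gamma(t)=C\Phi(t)+C\sqrt\kappa\,g(t)\Lambda(t)^2\|\nabla\varphi\|_{L^{4/3}(\mu_t)}.$$
Since $\int g\Lambda^8\le C$, we have $\int\Gamma\le C(\|\varphi\|_1+\sqrt\kappa\|\nabla\varphi\|_{4/3})$.

*Step 3: conclusion.* Averaging over starting points in $[-\frac18,0]$ gives $\Phi(0)\le8\int\Phi+\int\Gamma$. Also,
$$\int_0^\infty|\Phi'|=\Phi(0)+2\int_0^\infty(\Phi')_+\le\Phi(0)+2\int\Gamma.$$
The negative half-line is symmetric. ∎

## QUANTIZATION NOISE

For bounded measurable $F$ and $\varphi\in C_c^\infty$, let $\langle\partial_iF,\varphi\rangle=-\int F\,\partial_i(\varphi f)\,dy$. The next lemma is a variant of the $H^{-1}$ inequality of Barthe and Klartag [15, Prop. 10], and it follows their argument.

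**Lemma 4** (Weak derivatives control the variance). *Suppose that $\operatorname{Cov}y\preceq\kappa I$ and $|\langle\partial_iF,\varphi\rangle|\le\lambda_i\|\varphi\|_*$ for all $i$ and $\varphi$. Then $\operatorname{Var}F\le C\kappa\sum_i\lambda_i^2$.*

*Proof:* Let $\phi\in C_c^\infty$. From $\|\nabla\phi\|_2^2=-E[\bar\phi L\phi]$ and Theorem 3, we get $\|\nabla\phi\|_2^2\le C\kappa\|L\phi\|_2^2$. With Bochner's identity, $\sum_i\|\partial_i\phi\|_*^2\le C\kappa\|L\phi\|_2^2$. Therefore
$$|E[FL\phi]|=\Big|\sum_i\langle\partial_iF,\partial_i\phi\rangle\Big|\le\Big(C\kappa\sum_i\lambda_i^2\Big)^{1/2}\|L\phi\|_2.$$
Now let $L\phi\to\bar F$. ∎

*Proof of Theorem 2:* Scale the coordinates to unit variance and take $\kappa=2\|R\|$. For $F=\sum_jh_j(y_j)$, Lemma 3 gives
$$|\langle\partial_iF,\varphi\rangle|=\Big|\int h_i\,[\varphi]_i'\Big|\le C\|h_i\|_\infty\|\varphi\|_*.$$
Lemma 4 concludes the proof. ∎

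In the rest of this section, $I\preceq\operatorname{Cov}y\preceq\kappa I$ and $0<\eta\le\frac12$. A point $t$ is *$\eta$-central* for coordinate $i$ if $p_i(t)\ge\eta$. The letter $K$ denotes a bound of the form $(\kappa/\eta)^C$, which may change from line to line.

**Lemma 5** (Conditioning on a central threshold is harmless). *Let $t$ be $\eta$-central for coordinate $i$. Let $G=\sum_{j\ne i}(h_j(y_j)-Eh_j(y_j))$, with $\sum_j\|h_j\|_\infty^2\le1$. Then $K^{-1}I\preceq\operatorname{Cov}\mu_{i,t}\preceq KI$ and $\|G\|_{L^2(\mu_{i,t})}\le K$.*

*Proof:* Take $i=1$, center $y$ and standardize $y_1$. By mollification, we may assume that each $h_j$ is smooth and Lipschitz. Theorem 2 gives $EG^2\le C\kappa$. By (9), there is then an $a\in[-\frac14,\frac14]$ with $|E_aG|\le C\sqrt\kappa$.

The minimum in Lemma 1 is unaffected by rescaling $y_1$. Hence $K^{-1}I\preceq\operatorname{Cov}\mu_s\preceq KI$ for all $s$ between $a$ and $t$. Theorem 2 applied to $\mu_t$ gives $\operatorname{Var}_tG\le K$, so it remains to bound $E_tG-E_aG$.

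Lemma 3, applied to a dilate of $\mu_s$, gives for bounded smooth Lipschitz $h$
$$|E_s[h'(\xi_j)\varphi]|\le K\|h\|_\infty\big(\|\varphi\|_{L^2(\mu_s)}+\|\nabla\varphi\|_{L^2(\mu_s)}\big). \tag{14}$$
This extends to $\varphi\in H^1(\mu_s)$ by density. Let $J(s)=E_sG(\xi-b(s)+b(t))$. Apply (10), then (14) and Theorem 3 to each centered component $u_{s,j}$. We obtain
$$|J'(s)|\le K\sum_j\|h_j\|_\infty\|\nabla u_{s,j}\|_{L^2(\mu_s)}\le K\sqrt{U''(s)}.$$
Thus $|J(t)-J(a)|\le K$ by (11), and $J(t)=E_tG$. Finally, (14) with $\varphi=1$, applied to translates of the $h_j$, gives $|J(a)-E_aG|\le K|b(t)-b(a)|\le K$. ∎

A *central staircase* for coordinate $i$ is a finite sum $\chi_i=\sum_t\alpha_{it}\mathbf 1\{y_i>t\}$ over $\eta$-central points, with $\sum_t|\alpha_{it}|\le1$.

**Lemma 6** (Quadratic forms of quantized data concentrate). *For central staircases $\chi_i$ and a symmetric matrix $B$,*
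$$\operatorname{Var}\sum_{i,j}B_{ij}\bar\chi_i\bar\chi_j\le K\|B\|_F^2.$$

*Proof:* Let $F$ be constant on the cells of a finite rectangular grid, with jump $D_{it}F$ across $\{y_i=t\}$. Then $\langle\partial_iF,\varphi\rangle=\sum_t[\varphi D_{it}F]_i(t)$. Since
$$\big\||\varphi|^{1/2}\nabla\varphi\big\|_{4/3}\le\|\varphi\|_2^{1/2}\|\nabla\varphi\|_2,$$
Lemma 3 gives $[|\varphi|^{3/2}]_i(t)\le C\|\varphi\|_*^{3/2}$. Hölder's inequality, $g_i\le1$ and Lemma 4 now yield
$$\operatorname{Var}F\le C\kappa\sum_i\Big(\sum_t\|D_{it}F\|_{L^3(\mu_{i,t})}\Big)^2. \tag{15}$$
For a unit vector $\beta$, let $G=\sum_j\beta_j\bar\chi_j$, and let $G_{-i}$ omit the term $j=i$.

First, $\|G\|_3\le K$. Indeed, $F=|G|^{3/2}$ satisfies $|D_{it}F|\le\frac32|\beta_i\alpha_{it}|(|G_{-i}|+1)^{1/2}$. So $\operatorname{Var}F\le K$ by (15) and Lemma 5, and $EF\le K$ by Theorem 2.

Second, $\|G_{-i}\|_{L^3(\mu_{i,t})}\le K$ for $\eta$-central $t$. For $j\ne i$, let $d_j$ be the largest absolute difference between the distribution functions of $y_j$ under $\mu$ and under $\mu_{i,t}$. Lemma 5, applied to weighted indicators at the maximizing points, gives $\sum_jd_j^2\le K$. Hence at most $K$ indices have $d_j>\eta/2$, and together they contribute at most $K$ to $|G_{-i}|$ pointwise. The remaining staircases are $\eta/2$-central for $\mu_{i,t}$. The first claim, applied to a dilate of $\mu_{i,t}$, bounds the centered $L^3$ norm of their weighted sum by $K$. Lemma 5 bounds its mean.

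Finally, the quadratic form $F$ in the statement has
$$|D_{it}F|\le2|\alpha_{it}|\Big(\Big|\sum_{j\ne i}B_{ij}\bar\chi_j\Big|+|B_{ii}|\Big).$$
The second claim and (15) complete the proof. ∎

## REMOVING THE QUANTIZATION BIAS

We return to (2)–(3). Let $\Delta\le\eta\le1/20$, $M=3\kappa\log(1/\eta)$ and $\mathcal T=\Delta\mathbb Z\cap[-M,M]$. Then $\Delta|\mathcal T|\le3M\le K$. The logconcave tail bound [16, Sec. 5] gives $\Pr[|y_i|>M-1]\le\eta$.

Lemmas 5 and 6 need central thresholds, so we fade out the others. For any law $P$ of $y$, including an empirical one, define
$$\omega(p)=\min\{1,(p/\eta-1)_+\},\qquad\omega_{it}=\omega(p_i(t)),$$
$$q_0(\tau)=\Delta\sum_{t\in\mathcal T}\big(\mathbf 1\{\tau>t\}-\tfrac12\big),\qquad q_i(\tau)=\Delta\sum_{t\in\mathcal T}\omega_{it}\mathbf 1\{\tau>t\}.$$
The moments we use are
$$\mathcal M(P)=\Big(\big(Eq_0(y_i)\big)_i,\ \big(\operatorname{Cov}(q_i(y_i),q_j(y_j))\big)_{i,j}\Big).$$
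If $M\le M_0$, they depend only on the law of $z$. Their bias is $\mathcal B(\theta)=\mathcal M(P_\theta)-\theta$. We abbreviate $q_i(y_i)$ to $q_i$, and do the same for other coordinate functions.

Split $q_i=r_i+h_i$, where $r_i(\tau)=\sum_t\omega_{it}\min\{\Delta,(\tau-t)_+\}$. Under any $\theta\in\Theta$, the function $p_i$ is 1-Lipschitz, and so
$$0\le h_i\le\Delta,\qquad0\le r_i'\le1,\qquad r_i'=1\ \text{ a.e. on }\{p_i\ge3\eta\}. \tag{16}$$
The last set is an interval that contains $m_i$ and has probability $1-6\eta$.

**Lemma 7** (The bias is a contraction). *On $\Theta$, the map $\mathcal B$ has Lipschitz constant at most $C\kappa^2\eta^{1/4}+K\Delta$.*

*Proof:* We differentiate along a segment in $\Theta$. By (2), $y$ moves with the affine velocity $v=\dot m+\dot Aw_0$. With $\nu_i=\|v_i\|_2$,
$$\sum_i\nu_i^2\le\kappa^2|\dot\theta|^2,\qquad\|v_i\|_4\le C\nu_i,\qquad|\nabla_yv_i|\le\nu_i.$$
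The PDF satisfies $\dot f=-\operatorname{div}(fv)$. Hence a fixed function $F$ of the quantized data has
$$(EF)^{\displaystyle\cdot}=\sum_{i,t}[v_iD_{it}F]_i(t). \tag{17}$$
The weights $\omega_{it}$ are Lipschitz along the segment, so it suffices to bound $\dot{\mathcal B}$ almost everywhere.

We need a bound on Riemann sums. Given $\alpha_t\in[0,1]$ for $t\in\mathcal T$, let $\alpha(\tau)=\alpha_t$ on $(t,t+\Delta]$ and $\alpha(\tau)=0$ elsewhere. By Lemma 3,
$$\Big|\Delta\sum_t\alpha_t[\varphi]_i(t)-E[\alpha(y_i)\varphi]\Big|\le\Delta\int|[\varphi]_i'|\le C\Delta\|\varphi\|_*. \tag{18}$$
In particular, by (16), the sum $\mathcal R_i\varphi=\Delta\sum_t\omega_{it}[\varphi]_i(t)$ satisfies $|\mathcal R_i\varphi-E\varphi|\le C\sqrt\eta\|\varphi\|_*$.

*Means.* The derivative of $Eq_0(y_i)$ is $\Delta\sum_t[v_i]_i(t)$. By (18), it differs from $\dot m_i=Ev_i$ by at most $C\sqrt{\kappa\eta}\,\nu_i$.

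*Covariances with frozen weights.* Apply (17) to $\bar q_i\bar q_j$ and subtract $\dot\Sigma_{ij}=E[v_i\bar y_j+v_j\bar y_i]$. The result is $D+D^T$, where
$$D_{ij}=\mathcal R_i(v_i\bar r_j)-E[v_i\bar y_j]+\mathbf 1\{j\ne i\}\,\mathcal R_i(v_i\bar h_j),$$
plus a diagonal remainder. The jump of $\bar q_i^2$ at $t$ differs from $2\Delta\omega_{it}\bar r_i(t)$ by at most $2\Delta^2\omega_{it}$. So the remainder has entries at most $2\Delta\mathcal R_i|v_i|\le K\Delta\nu_i$.

For a unit vector $\beta$, put $G_r=\sum_j\beta_j\bar r_j$, $G_y=\sum_j\beta_j\bar y_j$ and $G_h=\sum_{j\ne i}\beta_j\bar h_j$. Then
$$(D\beta)_i=(\mathcal R_i-E)(v_iG_r)+E[v_i(G_r-G_y)]+\mathcal R_i(v_iG_h).$$

- The function $G_r$ is centered and 1-Lipschitz, so $\|G_r\|_4\le C\sqrt\kappa$ and $\|v_iG_r\|_*\le C\kappa\nu_i$. The first term is at most $C\kappa\sqrt\eta\,\nu_i$.
- Theorem 3 and (16) give $\|G_r-G_y\|_2\le C\sqrt{\kappa\eta}$. The second term is at most $C\sqrt{\kappa\eta}\,\nu_i$.
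- The sum $\mathcal R_i$ uses only $\eta$-central slices. On each, $v_i$ has $L^2$ norm at most $K\nu_i$ by Lemma 1, and $G_h$ has $L^2$ norm at most $K\Delta$ by Lemma 5. The third term is at most $K\Delta\nu_i$.

Thus row $i$ of $D$ has norm at most $(C\kappa\sqrt\eta+K\Delta)\nu_i$.

*Motion of the weights.* The remaining contribution is the matrix with entries $\operatorname{Cov}(\dot q_i,q_j)$, plus its transpose. Here $\dot q_i=\Delta\sum_t\dot\omega_{it}\mathbf 1\{y_i>t\}$, and
$$|\dot\omega_{it}|\le\eta^{-1}[|v_i|]_i(t)\,\mathbf 1\{p_i(t)\le2\eta\}.$$
Each indicator that occurs in $\dot q_i$ has variance at most $2\eta$. By (18) and Hölder's inequality,
$$\sqrt{\operatorname{Var}\dot q_i}\le\frac{\sqrt{2\eta}}\eta\Big(E\big[|v_i|\mathbf 1\{p_i(y_i)\le3\eta\}\big]+C\Delta\sqrt\kappa\,\nu_i\Big)\le C\sqrt\kappa\,\eta^{1/4}\nu_i.$$
Theorem 3 for the $r_j$ and Theorem 2 for the $h_j$ give $\operatorname{Cov}q\preceq C\kappa I$. Row $i$ of this matrix therefore has norm at most $C\kappa\eta^{1/4}\nu_i$.

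Summing the squares of all these bounds over $i$ proves the lemma. ∎

Let $\hat P$ be the empirical law of $N$ samples, and let $\hat{\mathcal B}=\mathcal M(\hat P)-\theta_N$.

**Lemma 8** (The bias fluctuates little). *For any logconcave noise satisfying (3), all $\theta\in\Theta$ and all $N\ge1$,*
$$\big(E|\hat{\mathcal B}-\mathcal B(\theta)|^2\big)^{1/2}\le C\kappa^2\eta^{1/8}n/\sqrt N.$$

*Proof:* It suffices to bound each of the $n+n^2$ entries by $C\kappa^2\eta^{1/8}/\sqrt N$ in $L^2$. For the means, $|q_0(\tau)-\tau|\le\Delta+|\tau|\mathbf 1\{|\tau|>M-1\}$ gives $\|q_0(y_i)-y_i\|_2\le C\kappa\eta^{1/4}$, which is enough.

For the covariances, first use the population weights and put $e_i=q_i-y_i$. By (16), up to an additive constant, $|e_i|\le\Delta+|\bar y_i|\mathbf 1\{p_i(y_i)<3\eta\}$. Hence $\|\bar e_i\|_4\le C\sqrt\kappa\eta^{1/8}$. Applying (4) to $(e_i,y_j)$, $(y_i,e_j)$ and $(e_i,e_j)$ gives the required bound.

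It remains to pass to the empirical weights. All functions $q_j$, with either choice of weights, have oscillation at most $3M$. Their empirical covariance with $\mathbf 1\{y_i>t\}$ is thus at most $3M\hat p_i(t)$ in absolute value. Entry $(i,j)$ changes by at most
$$3M\Delta\sum_t(\rho_{it}+\rho_{jt}),\qquad\rho=\hat p\,|\omega(\hat p)-\omega(p)|.$$
We have $E(\hat p-p)^2\le p/N$. If $p\le4\eta$, then $\rho\le8|\hat p-p|$, as one sees by treating $\hat p\le8\eta$ and $\hat p>8\eta$ separately. If $p>4\eta$, then $\rho\le2\eta\mathbf 1\{\hat p<p/2\}$, and this event has probability at most $4/(Np)$. In both cases $E\rho^2\le C\eta/N$. The change therefore has $L^2$ norm at most $CM^2\sqrt{\eta/N}\le C\kappa^2\eta^{1/8}/\sqrt N$. ∎

*Proof of Theorem 1:* Set $\eta=(\varepsilon/\kappa)^{\gamma_0}$ for a large universal $\gamma_0$. Then choose $\gamma\ge3\gamma_0$ so large that (5) implies $K\Delta\le\eta$ in Lemma 7. Now $M\le M_0$, and Lemmas 7 and 8 hold with a common coefficient $\delta=C\kappa^2\eta^{1/8}$. By the choice of $\gamma_0$, we can ensure $\delta\le c\varepsilon/\kappa\le\frac12$ for any prescribed small universal $c$.

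*Part b).* Let $\Pi$ be the Euclidean projection onto the convex set $\Theta$. It clips the entries of $m$ and the eigenvalues of $\Sigma$. Start from $\theta^0=(0,I)$ and iterate
$$\theta^{k+1}=\mathcal M(\hat P)-\tilde{\mathcal B}^k. \tag{19}$$
Here $\tilde{\mathcal B}^k$ is the value of $\hat{\mathcal B}$ on $N$ fresh samples simulated from (2) with parameter $\Pi\theta^k$. This is a form of the iterative bias correction of Kuk [24], and it has the stated cost. We have
$$\theta^{k+1}-\theta_N=[\hat{\mathcal B}-\mathcal B(\theta)]+[\mathcal B(\theta)-\mathcal B(\Pi\theta^k)]+[\mathcal B(\Pi\theta^k)-\tilde{\mathcal B}^k].$$
Let $a_k=(E|\theta^k-\theta_N|^2)^{1/2}$. Apply Lemma 8 to the first bracket and, conditionally on $\theta^k$, to the third. For the second, use Lemma 7 and $|\Pi\theta^k-\theta|\le|\theta^k-\theta_N|+|\theta_N-\theta|$. This gives
$$a_{k+1}\le\delta a_k+C\delta\kappa n/\sqrt N,\qquad a_0\le C\kappa n.$$
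For $k=\lceil\log_2N\rceil+1$, we conclude that $a_k\le C\delta\kappa n/\sqrt N\le\varepsilon n/\sqrt N$. Take $\hat\theta=\theta^k$.

*Part a).* Condition (5) also holds with $\varepsilon=1$. We use that value, so $K\le\kappa^C$. Let $H=d_{\rm H}(P_\theta,P_{\theta'})$, and let primes refer to $\theta'$. If $H>\eta/2$, then (6) holds, so assume $H\le\eta/2$.

If a statistic $F(z)$ has variance at most $\sigma^2$ under both laws, then
$$|EF-E'F|\le3\sigma H. \tag{20}$$
Indeed, center $F$ at the midpoint of its two means. Cauchy–Schwarz shows that their difference $d$ satisfies $d^2\le H^2(4\sigma^2+d^2)$.

Apply (20) and Theorem 2 to linear combinations with unit coefficient vectors. The mean components of $\mathcal M(P_\theta)$ and $\mathcal M(P_{\theta'})$ then differ by at most $KH$ in Euclidean norm. In the same way,
$$|Eq-E'q|\le KH,\qquad\sum_id_i^2\le KH^2,\qquad\text{where } d_i=\max_{t\in\mathcal T}\big|\Pr[y_i>t]-{\Pr}'[y_i>t]\big|.$$

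The total variation distance is at most $H$. So the functions $q_i/(3M)$, with the weights of $\theta$, are $\eta/2$-central staircases under both laws. Consider $F=(q-Eq)^TB(q-Eq)$ with $B$ symmetric and $\|B\|_F=1$. Its variance under $\theta$ is at most $K$ by Lemma 6. The same holds under $\theta'$, because recentering adds only a constant and a linear term covered by Theorem 2. Thus (20) gives
$$\|\operatorname{Cov}q-\operatorname{Cov}'q\|_F\le KH+|Eq-E'q|^2\le KH.$$

Finally, let $\tilde q$ use the weights of $\theta'$. The function $q_i-\tilde q_i$ has oscillation at most $3Md_i/\eta$. By Theorem 2, $\operatorname{Cov}'q$ and $\operatorname{Cov}'\tilde q$ are at most $KI$. We bound the first term below by rows and the second by columns:
$$\|\operatorname{Cov}'q-\operatorname{Cov}'\tilde q\|_F\le\|\operatorname{Cov}'(q-\tilde q,q)\|_F+\|\operatorname{Cov}'(\tilde q,q-\tilde q)\|_F\le KH.$$
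Altogether, Lemma 7 gives $|\theta-\theta'|\le2|\mathcal M(P_\theta)-\mathcal M(P_{\theta'})|\le KH$, which proves (6). ∎

## LIMITS OF THE GUARANTEES

*The number of bits has the right order.* Let $n=1$, and let $y$ be uniform with variance $\kappa$. Any ADC with $\ell$ levels has $E\operatorname{Var}(y\mid z)\ge\kappa/\ell^2$. No estimator can then approximate the sample mean with mean squared error below $\kappa/(\ell^2N)$. Hence (7) requires $\ell\ge\sqrt\kappa/\varepsilon$, i.e., at least $\frac12\log_2(\kappa/\varepsilon)$ bits.

*Convex regions of the same size are not enough.* Let $u=(1,\dots,1)/\sqrt n$. Quantize along $u$ with intervals of length $\Delta\sqrt n/2$, one of them centered at zero, and quantize $u^\perp$ with cubes of diameter $\Delta/2$. Every region is convex and fits in an axis-aligned cube of side $\Delta$. Take isotropic noise that is uniform along $u$ and independently Gaussian on $u^\perp$. If $n\ge121/\Delta^2$, all parameters $(\lambda u,I)$ with $|\lambda|\le1$ give the same quantized law. Theorem 1 therefore does not extend to all convex quantizers with the same accuracy per coordinate.

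*The supremum norm in Theorem 2 is necessary.* Let $y_i=\zeta_i+\zeta_0/\sqrt n$, where $\zeta_0$ is standard normal, the other $\zeta_i$ are uniform on $[-1,1]$, and all are independent. Then $\|R\|\le4$. For $h_i=\mathbf 1\{y_i>1\}$, conditioning on $\zeta_0$ gives $\operatorname{Var}\sum_ih_i\ge cn$. However, $\sum_i\|h_i\|_r^2\le n^{1-1/r}$. So (8) fails with any finite $L^r$ norm.

We have not optimized $\gamma$, and the proof does not give a practical bit depth. Theorem 1 also gives neither the optimal operator-norm rate nor a resolution that is uniform over condition numbers.
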